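# Duration-differentiated Energy Services with Few Interruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A duration-differentiated load needs constant power for a given number of slots and leaves the choice of slots to the supplier. Such loads can be served optimally from a variable supply without a forecast, provided they may be interrupted at will. We ask how many interruptions are needed. We consider a continuum of loads sharing a window of $T$ slots, and a supply that exceeds any given level in at most $k$ separate intervals. Any shortfall must be purchased. To keep the purchase minimal, the worst-case number of starts per load is exactly $k+1$ if the supply is known in advance, and exactly $2k$ if only its duration curve is known. With no forecast, $T/4$ starts can be necessary even for $k=1$. If a supplier with no forecast may start each load at most $m$ times, its minimax extra purchase, over all horizons and sets of loads, is a fraction $(1+o(1))/(8m)$ of the energy demanded, as $m\to\infty$ with $k=o(m/\ln^3m)$.

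## I. Introduction

Flexible loads can absorb the variability of solar and wind power, but they do so by being switched on and off. Pumps, compressors and industrial processes tolerate only so many starts in a day. A contract that leaves the timing to the supplier is of little use to them unless it also limits that number.

Nayyar, Negrete-Pincetic, Poolla and Varaiya [1] study a continuum of *duration-differentiated* (DD) loads. They show that adequacy depends only on the supply's duration curve, that is, on its values sorted by size. They also show that the Longest Leftover Duration First (LLDF) rule serves all loads from any adequate supply without a forecast. For finitely many unit loads and an inadequate supply, a forecast does not even reduce the energy that must be bought [2]. These results place no limit on interruptions, which [2] illustrates in an example.

In this paper we ask how many interruptions these guarantees require. Call a maximal stretch of consecutive slots of service a *run*. Suppose the supply exceeds any level in at most $k$ separate intervals, so that $k=1$ for a clear solar day. The answer depends on what the supplier knows.

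| Known in advance | Runs per load needed, in the worst case, for the minimum purchase |
|---|---|
| The supply in time order | exactly $k+1$ |
| Its duration curve only | exactly $2k$ |
| Neither | at least $T/4$ for even $T$, already when $k=1$ |

Thus on a clear solar day the duration curve alone lets the supplier promise every load at most one interruption. Without it, the supplier must trade interruptions against energy. Our main result finds this trade-off asymptotically, with its constant. When $m$ is large compared with $k$, a limit of $m$ runs costs, in the worst case, a fraction $(1+o(1))/(8m)$ of the energy demanded.

The closest earlier work is in preemptive scheduling, where the supply is the number of working machines. For a constant supply, McNaughton's wrap-around rule [3] gives at most two runs per job. For uniform machines [4] and machines of varying availability [5], [6], the classical bounds concern the total number of preemptions. Albers and Schmidt [7] treat availability that is revealed online, without a fixed limit on preemptions per job. In energy systems, [8] treats loads that cannot be interrupted at all, and [9] treats a single load with a switching cost facing online prices. We know of no earlier sharp per-load bounds for a variable supply in any of the three settings above. Techniques that we borrow are credited where they are used.

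In §II we set up the model and treat a known supply. In §III only the duration curve is known, and in §IV there is no forecast. We draw the consequence for the forward market in §V and conclude in §VI. The longest proof is in the Appendix.

### Notation

Vectors are bold, $u_+=\max(u,0)$, and $\mathbf 1$ denotes an indicator. For a set $S$ of slots, $r(S)$ is its number of maximal intervals. We write $|\cdot|$ for cardinality or Lebesgue measure. Constants in $O(\cdot)$ are absolute.

## II. Adequacy with Few Interruptions

We use the model of [1].

**Consumers.** Load $x\in[0,1]$ needs power $\ell(x)\ge0$ in $h(x)\in\{1,\dots,T\}$ slots. The *mass* of a set of loads is its measure under $d\mu=\ell(x)dx$. The total mass is $L\in(0,\infty)$, the total energy is $E=\int h\,d\mu$, and the demand profile is $d_t=\mu\{h\ge t\}$. Statements about every load ignore sets of mass zero.

**Supply.** The power available in slot $t$ is $q_t\ge0$. The vector $\mathbf q$ is the *time profile*, and its nonincreasing rearrangement $\mathbf p$ is the *duration curve*. Put
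$$\kappa(\mathbf q)=\max_{z\in\mathbb R}\ r(\{t:q_t>z\}).$$
This is at most the number of peaks of $\mathbf q$, and it can be much smaller.

**Allocations.** An allocation is a measurable $A(x,t)\in\{0,1\}$ with $\sum_tA(x,t)=h(x)$. Load $x$ has $r(\{t:A(x,t)=1\})$ runs. The *purchase* is
$$\sum_t\Big(\int A(x,t)\,d\mu-q_t\Big)_+ .$$
Its minimum over all allocations, with no limit on runs, is $\Delta(\mathbf p)$. An allocation that attains it is *optimal*. A rule is *causal* if $A(\cdot,t)$ depends on the supply only through $q_1,\dots,q_t$ and what was known in advance. The loads are always known.

The supply is *adequate* if $\Delta(\mathbf p)=0$. By [1, Theorems 1 and 2], this holds if and only if
$$\sum_{t=s}^Td_t\le\sum_{t=s}^Tp_t,\qquad s=1,\dots,T. \tag{1}$$
It is *exactly adequate* if also $\sum_tp_t=E$. An adequate supply becomes exactly adequate when we add dummy loads of duration 1 and mass $\sum_tp_t-E$.

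Since $\mu$ has no atoms, any group of loads of positive mass carries a sequence of independent uniform random variables. When loads "draw" random quantities, they use these fixed functions of $x$. Our rules are therefore deterministic, and probabilities are exact fractions of mass.

### A. Three Reductions

**Lemma 1.** There is a nondecreasing function $\psi$ on the values of $\mathbf p$ such that $\psi(\mathbf p)\ge\mathbf p$ is adequate and $\sum_t(\psi(p_t)-p_t)=\Delta(\mathbf p)$. Every ordering $\mathbf q$ of $\mathbf p$ satisfies $\kappa(\psi(\mathbf q))\le\kappa(\mathbf q)$.

*Proof.* By (1), the adequate time profiles form a closed, convex, permutation-invariant set. Take an adequate $\mathbf p'\ge\mathbf p$ of least total energy. Sort it, and then average it over each stretch on which $\mathbf p$ is constant. Both steps preserve adequacy, the total, and $\mathbf p'\ge\mathbf p$. The result defines $\psi$. Every superlevel set of $\psi(\mathbf q)$ is one of $\mathbf q$. ∎

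We regard the supply as a stack of *layers*. Layer $z$ is available when $q_t>z$, and its *length* is $n(z)=|\{t:p_t>z\}|$.

**Lemma 2.** Let $\mathbf p$ be exactly adequate. The loads and the layers in $[0,L)$ can be divided into finitely many groups as follows. The loads of a group have a common duration $h$ and some mass $w$. Either

1. the group is *pure*: its layers have measure $w$ and length $h$; or
2. it is *mixed*: for some $a<h<b$ and $\theta=(h-a)/(b-a)$, its layers are a set $Z_a$ of measure $(1-\theta)w$ and length $a$, and a set $Z_b$ of measure $\theta w$ and length $b$.

*Proof.* Exact adequacy gives $p_1\le d_1=L$. For integers $s\ge0$,
$$\int(h-s)_+d\mu=\sum_{t>s}d_t\le\sum_{t>s}p_t=\int_0^L(n(z)-s)_+dz,$$
with equality at $s=0$. So the duration $H$ of a random load is below the length $N$ of a random layer in the convex order. By Strassen's theorem [10], they can be coupled so that $\mathbb E[N\mid H]=H$. Each conditional law is a finite mixture of laws on one or two points with the same mean. Divide the loads and layers in the resulting proportions. ∎

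A *plan* is like an allocation, except that it gives load $x$ at most $h(x)$ slots and never uses more than $q_t$. Its *deficit* is the energy left unserved.

**Lemma 3.** A causal plan can be completed to a causal allocation with at most one more run per load and a purchase no greater than the deficit.

*Proof.* Each load follows the plan until its leftover duration equals the number of remaining slots, and then stays on. It receives exactly $h(x)$ slots, including all the planned ones. Only the added slots can require a purchase. ∎

### B. A Known Time Profile

**Theorem 1.** If $\kappa(\mathbf q)\le k$, some optimal allocation gives every load at most $k+1$ runs. For every $k\ge1$ this bound is best possible, even for exactly adequate supplies.

*Proof.* We first prove an exchange lemma.

**Lemma 4.** Let $F,G$ be sets of slots with $r(F),r(G)\le k$, and let $h$ be an integer with $|F|\le h\le|G|$. Then there are sets $S,S'$ with
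$$\mathbf 1_S+\mathbf 1_{S'}=\mathbf 1_F+\mathbf 1_G,\qquad |S|=h,\qquad r(S)\le k+1,\qquad r(S')\le k.$$

Call a maximal interval of $F\setminus G$ or of $G\setminus F$ a *piece*. Between adjacent pieces insert an extra slot that belongs to neither set. This leaves $r(F)$ and $r(G)$ unchanged, and removing the extra slots afterwards cannot add runs. Each neighbor of a piece now lies in both sets or in neither.

Start with $(S,S')=(F,G)$. Transfer each piece in turn to the other set, one slot at a time, ending at $(G,F)$. At some stage $|S|=h$. It suffices to order the transfers so that the two bounds hold at every stage.

First take the pieces with exactly one neighbor in $F\cap G$. A complete transfer changes neither count. During the transfer, let $S'$ hold the end of the piece next to that neighbor. Then $r(S')$ is unchanged and $r(S)$ rises by at most one.

Every other piece changes $(r(S),r(S'))$ by $(+1,-1)$ or $(-1,+1)$. While it is being transferred from left to right, each count equals the larger of its values before and after. Take these pieces in opposite pairs, with $(+1,-1)$ first, as long as possible. This keeps $r(S)\le r(F)+1$ and $r(S')\le r(G)$. The remaining pieces are all of one kind. They move the counts monotonically from $(r(F),r(G))$ to $(r(G),r(F))$, so both stay at most $k$. This proves the lemma.

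By Lemma 1 and the use of dummy loads, we may assume exact adequacy. Apply Lemma 2. A pure group is served whenever its layers are available.

For a mixed group, let $I_a$ and $I_b$ be the sets of slots in which its two kinds of layers are available. Take $b-h$ copies of $I_a$ and $h-a$ copies of $I_b$. These sets have average size $h$ and at most $k$ runs each. While two or more sets remain, apply Lemma 4 to a smallest and a largest, put $S$ aside, and keep $S'$. Both properties persist. We end with $b-a$ sets of size $h$, each with at most $k+1$ runs. Assign each to mass $w/(b-a)$ of the group. The group then draws exactly the power of its layers.

For sharpness let $L=1$, $h\equiv k+1$, and
$$\mathbf q=(1,0,\dots,1,0,\tfrac23,\tfrac23,\tfrac23),$$
with $k-1$ pairs $(1,0)$. This supply is exactly adequate and $\kappa(\mathbf q)=k$. An optimal allocation uses all of it. So every load is on in the slots of supply 1 and in two of the last three slots. One third of the mass is off in the middle one of these three, and has $k+1$ runs. ∎

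Carving one job out of two resources and merging what is left is the method of Gonzalez and Sahni [4]. Lemma 4 adds that the leftover need never have more than $k$ runs. It also gives a version of the Gale–Ryser theorem with few blocks.

**Corollary 1.** If a 0–1 matrix with row sums $h_1,\dots,h_N$ and column sums $\mathbf q$ exists, then one exists with at most $\kappa(\mathbf q)+1$ blocks of ones in each row.

*Proof.* Let $s_i$ be the size of $\{t:q_t\ge i\}$, for $i\le N$. Any $i$ row sums total at most $s_1+\dots+s_i$, with equality for $i=N$. If $N>1$, choose $j$ with $s_j\ge h_1\ge s_{j+1}$. Apply Lemma 4 to these two sets, give $S$ to row 1, and keep $S'$. The new sizes are still sorted. The condition on $i$ remaining rows follows from the old condition on $i$ rows if $i<j$, and on $i+1$ rows otherwise. Continue by induction. ∎

## III. Allocation from the Duration Curve

Now the supplier knows $\mathbf p$, but learns the order of its values one slot at a time.

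**Theorem 2.** Given $\mathbf p$, there is a causal rule that is optimal for every ordering $\mathbf q$ and gives every load at most $2\kappa(\mathbf q)$ runs.

Conversely, for every $k\ge1$ there are loads and an exactly adequate $\mathbf p$, all of whose orderings have $\kappa\le k$, with the following property. Any causal rule that is optimal for all orderings gives, for some ordering, at least $2k$ runs to a positive mass of loads.

### A. The Rule

We describe a plan based on an adequate forecast $\hat{\mathbf p}$ of the duration curve, which need not be correct. Add dummy loads and form the groups of Lemma 2 for $\hat{\mathbf p}$.

A load in a pure group draws a uniform layer $z$ of its group and is on when $q_t>z$.

In a mixed group, place labels $1,\dots,N$ on a circle, where $N=b-a$. Each load draws, independently and uniformly, layers $z_a\in Z_a$ and $z_b\in Z_b$ and an arc of $h-a$ consecutive labels. Note that $z_a>z_b$. The load acts as follows.

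1. In a *high* slot, where $q_t>z_a$, it is on.
2. In a *low* slot, where $q_t\le z_b$, it is off.
3. Any other slot is a *middle* slot and receives a label. Before the first high slot, this is the smallest unused label. After it, this is the largest unused label. If no label is unused, the previous one is repeated. The load is on if the label lies in its arc.

Every load stops after $h$ slots of service. The arcs are McNaughton's wrap-around rule [3]. Reversing direction at the first high slot saves one run.

**Lemma 5.** For every $\mathbf q$, with duration curve $\mathbf p$, this is a causal plan with at most $2\kappa(\mathbf q)$ runs per load and deficit at most $\sum_t(\hat p_t-p_t)_+$.

*Proof.* We treat a mixed group. The pure case is immediate.

*Power.* Given $z_a,z_b$, the load is on in slot $t$ with probability at most $(1-\theta)\mathbf 1\{q_t>z_a\}+\theta\mathbf 1\{q_t>z_b\}$. So the group draws at most the power of its own layers.

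*Runs.* Write the load's schedule, before stopping is imposed, as a binary word. Delete all low slots and all high slots but the first. Consider a run of the shortened word that does not contain the high slot. If it precedes the high slot, it ends at a label $j$ in the arc followed by the label $j+1$ outside it. If it follows the high slot, it begins at a label $j$ in the arc preceded by $j+1$ outside it. The arc has only one such end $j$, so there are at most two runs. If there is no high slot, the same argument applies to all runs but the last.

Now restore the deleted slots. The rest of the first block of high slots adds no run, and neither do low blocks at the ends of the horizon. There remain at most $\kappa(\mathbf q)-1$ high blocks and $\kappa(\mathbf q)-1$ low blocks. Each adds at most one run, for a total of at most $2\kappa(\mathbf q)$.

*Deficit.* Let $n$ and $\hat n$ be the true and forecast layer lengths. Put $\eta_a=a-n(z_a)$ and $\eta_b=b-n(z_b)$. There are $a-\eta_a$ high slots and $N+\eta_a-\eta_b$ middle slots. Let $Y$ be $h$ minus the number of slots that steps 1–3 give the load.

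If $\eta_a\ge\eta_b$, then $Y$ is $\eta_b$ or $\eta_a$ according as the last label is in the arc or not. Otherwise $Y$ is $\eta_a$ plus the number of the $\eta_b-\eta_a$ unused labels that lie in the arc. In both cases $Y$ lies between $\eta_a$ and $\eta_b$, and its mean over the arc is $(1-\theta)\eta_a+\theta\eta_b$. By convexity, the mean of $Y_+$ is at most $(1-\theta)(\eta_a)_++\theta(\eta_b)_+$. Summing over groups bounds the deficit by
$$\int_0^\infty(\hat n(z)-n(z))_+dz=\sum_t(\hat p_t-p_t)_+ .$$
Both sides are the area below the forecast curve and above the true one. ∎

### B. Proof of Theorem 2

Take $\psi$ from Lemma 1. Apply Lemma 5 with forecast $\psi(\mathbf p)$ and supply $\psi(q_t)$. The deficit is zero and the purchase is $\Delta(\mathbf p)$. This proves the first statement.

For the converse let $N=k^2+1$, $L=1$ and $h\equiv N$. Let $\mathbf p$ have $k$ high slots of supply 1, $N$ middle slots of supply $1-k/N$, and $k-1$ low slots of supply 0. It is exactly adequate, and every ordering has $\kappa\le k$. In an optimal allocation every load is on in the high slots, off in the low slots, and off in exactly $k$ middle slots. Mass $k/N$ is off in each middle slot.

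Begin with $k$ middle slots separated by the $k-1$ low slots. Mass at least $1-k^2/N>0$ is on in all $k$ of them. Fix such a load $x$. It already has $k$ runs.

Continue with the other middle slots. Whenever $x$ is off in one of them, insert a high slot next, if any remain. Put unused high slots at the end. Causality makes this ordering well defined. Since $x$ is off in exactly $k$ middle slots, each of the $k$ high slots follows an off slot and starts a new run. So $x$ has at least $2k$ runs. There are finitely many orderings, so one of them does this to a positive mass of loads. ∎

The forecast need not be exact.

**Corollary 2.** Given any forecast $\hat{\mathbf p}$ of the duration curve, there is a causal rule that, for every $\mathbf q$, gives each load at most $2\kappa(\mathbf q)+1$ runs and purchases at most $\Delta(\mathbf p)+\|\hat{\mathbf p}-\mathbf p\|_1$.

*Proof.* Raise $\hat{\mathbf p}$ to an adequate forecast by Lemma 1, and apply Lemmas 5 and 3 to the true supply. The purchase is at most $\Delta(\hat{\mathbf p})+\sum_t(\hat p_t-p_t)_+$. Also $\Delta(\hat{\mathbf p})\le\Delta(\mathbf p)+\sum_t(p_t-\hat p_t)_+$. ∎

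**Remark 1.** The error is measured between sorted curves. Mistakes in the timing of the supply cost no energy.

## IV. Additional Power without a Forecast

Now the supplier knows only the loads and a bound $k$ on $\kappa(\mathbf q)$.

**Theorem 3.** For every even $T$ there are loads with the following property. Any causal rule that is optimal for all exactly adequate $\mathbf q$ with $\kappa(\mathbf q)=1$ gives every load at least $T/4$ runs on a certain constant supply.

*Proof.* We set up a slightly more general example. Let $L=1$, let all durations equal $h$, and let $T=nh$ with $n\ge2$. For $j=1,\dots,h$, let $\mathbf q^j$ equal $1/n$ for $nj$ slots, then 1 for $h-j$ slots, and then 0. Each $\mathbf q^j$ is exactly adequate and has $\kappa=1$.

Let $s_j(x)$ be the service that $x$ receives in the first $nj$ slots of the constant supply $\mathbf q^h$. By causality it is the same under $\mathbf q^j$. Under $\mathbf q^j$, the purchase in these slots is at least $(\int(s_j-j)\,d\mu)_+$. The purchase in the slots of zero supply is at least $\int(j-s_j)_+d\mu$. Hence
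$$\text{purchase under }\mathbf q^j\ \ge\ \tfrac12\int|s_j(x)-j|\,d\mu. \tag{2}$$

Take $n=2$. Optimality forces $s_j=j$ for all $j$. So under $\mathbf q^h$ every load is on exactly once in each pair of slots $\{2j-1,2j\}$. Its runs have length at most two, and there are at least $h/2=T/4$ of them. ∎

A fixed limit on runs therefore costs energy.

**Definition 1.** Let $R_k(m)$ be the infimum of the numbers $\rho$ with the following property. For every $T$ and every set of loads, there is a causal rule that, whenever $\kappa(\mathbf q)\le k$, gives each load at most $m$ runs and purchases at most $\Delta(\mathbf p)+\rho E$.

**Theorem 4.** For all $k,m\ge1$,
$$R_k(m)\ge\frac1{8(m+1)}.$$
There is an absolute constant $K$ such that, if $m\ge3$ and $m\ge Kk\ln^3m$, then
$$R_k(m)\le\frac1{8m}\Big(1+\frac K{\ln m}+\frac{Kk\ln^3m}{m}\Big).$$
In particular, $8mR_k(m)\to1$ as $m\to\infty$ with $k=o(m/\ln^3m)$.

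*Proof.* For the lower bound use the example above with $n=h>m$. A run has length at most $n$, so it contains at most one of the slots $n,2n,\dots,hn$. Under $\mathbf q^h$, each load is therefore off in slot $nj$ for at least $h-m$ values of $j$. For these $j$, the number $s_j(x)$ is the total length of its completed runs, and so takes at most $m+1$ values.

The distances from $i$ distinct integers to any one point sum to at least $(i^2-1)/4$. Grouping the $j$ by the value of $s_j(x)$ and using the Cauchy–Schwarz inequality gives
$$\sum_{j=1}^h|s_j(x)-j|\ge\frac{(h-m)^2}{4(m+1)}-\frac{m+1}4 .$$
By (2), the purchase under some $\mathbf q^j$ is at least $1/(2h)$ times the right side. Divide by $E=h$ and let $h\to\infty$.

The upper bound is proved in the Appendix. ∎

**Remark 2.** The rule that attains the bound runs a fluid version of LLDF, which shares power equally among loads with equal leftover duration. Each real load follows its fluid share like a thermostat with a dead band of width $c\approx h/m$. Its lead over the fluid is kept almost uniform on $[-c/2,c/2]$, so its mean lag is about $c/8$. The main difficulty is to show that changes in supply cannot keep interrupting the same few loads.

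## V. Market Implementation

In the forward market of [1, §III], the supplier knows $\mathbf p$ and may sell any bundle of services $(\ell,h)$ that satisfies (1). Suppose now that it must allocate causally, and that every contract promises at most $m$ runs. Consumers value $(\ell,h)$ as before.

**Corollary 3.** If the supply is known to satisfy $\kappa(\mathbf q)\le k$ and $m\ge2k$, the promise changes neither the maximum welfare nor the competitive equilibria. If $\mathbf q$ itself is known, $m\ge k+1$ suffices.

*Proof.* By Theorems 2 and 1 respectively, the deliverable bundles are still those that satisfy (1). The problems of the planner, the supplier and the consumers are therefore unchanged. ∎

**Remark 3.** For a supply with one peak, the information that this market already assumes is enough to add the clause "at most one interruption" to every contract at the same prices.

## VI. Conclusions

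A forecast does not help a supplier serve DD loads that may be interrupted at will. It does help once starts are limited. For supplies with $\kappa\le k$, optimal service needs $k+1$ runs per load in the worst case when the time profile is known, and $2k$ when the duration curve is known. Without a forecast, a limit of $m$ runs has a worst-case energy cost asymptotic to $E/(8m)$ for $k=o(m/\ln^3m)$. The last result takes the worst case over all horizons, and its upper bound needs large $m$. The exact cost for small $m$ remains open, as does the case of loads with different windows.

## Appendix: Proof of the Upper Bound in Theorem 4

By Lemma 3 it suffices to construct a causal plan with at most $m-1$ runs and the required deficit. We work in continuous time, with supply $q(t)=q_s$ on $[s-1,s)$, and return to slots at the end. Step functions are right-continuous. Put $\delta=m^{-2}$.

### A. A Fluid Schedule with Small Variation

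Arrange the loads by mass along $[0,L)$ in order of decreasing duration. Write $h(z)$ for the duration at position $z$, with $h(z)=0$ for $z\ge L$.

Form cells $I_j=[z_{j-1},z_j)$ for $j=1,\dots,J$, where $z_0=0$ and $z_j=L(1+\delta)^{j-J}$. Take $J$ so large that $h$ is constant on $I_1$. Let $w_j=|I_j|\ge\delta z_j/2$, and let $h_j$ be the least duration in $I_j$. Since $h_j\ge h((1+\delta)z)$ for $z\in I_j$,
$$E-\delta E\le\sum_jw_jh_j\le E. \tag{3}$$

Give cell $j$ a leftover $y_j(t)$, with $y_j(0)=h_j$. Its *block* $B_j(t)$ is the union of the cells with the same leftover. Let
$$\dot y_j=-\theta_j,\qquad\theta_j(t)=\frac{|B_j(t)\cap[0,q(t))|}{|B_j(t)|}.$$
Leftovers may become negative. Cells with equal leftovers have equal rates, so the order of the leftovers is preserved. The blocks are intervals that can only merge. Each $\theta_j$ is thus a causally determined step function, and $\sum_jw_j\theta_j(t)\le q(t)$.

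Let $[0,z)$ be the union of the cells with $y_j(T)>0$. It is a union of blocks at all times, so it always receives power $\min(q(t),z)$. Hence
$$\sum_jw_j\,y_j(T)_+\le\int_0^zh-\sum_s\min(q_s,z)\le\Delta(\mathbf p).$$
The last inequality holds because, under any allocation, these loads receive in slot $s$ at most $\min(q_s,z)$ plus that slot's purchase.

Let $T_j$ be the first time that $y_j=0$ or that $B_j$ contains $z_j/\delta$, or $T$ if neither happens. We stop serving cell $j$ at $T_j$. If its block then contains $z_j/\delta$, its leftover is at most $h(z_j/\delta)$. Also $\sum_jw_jh(z_j/\delta)\le\int_0^Lh(z/\delta)\,dz=\delta E$. Therefore
$$\sum_jw_j\,y_j(T_j)\le\Delta(\mathbf p)+\delta E. \tag{4}$$

**Lemma 6.** If $\kappa(\mathbf q)\le k$, the total variation of $\theta_j$ on $[0,T_j)$ is $O(k\ln m)$.

*Proof.* Before $T_j$ we have $w_j\le|B_j|\le z_j/\delta\le2w_j/\delta^2$. A merger from $B$ to $B'$ changes $\theta_j$ by at most $1-|B|/|B'|\le\ln(|B'|/|B|)$. These bounds sum to at most $\Lambda=\ln(2/\delta^2)$.

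Let $\gamma(z)$ be the value of $1/|B_j|$ when $z$ first belongs to $B_j$, or zero if this does not happen before $T_j$. The same estimate gives $\int\gamma\le1+\Lambda$. A change of supply from $q$ to $q'$ changes $\theta_j$ by at most $|\int_q^{q'}\gamma|$. Every level is crossed at most $2k$ times. So the variation is at most $\Lambda+2k(1+\Lambda)$. ∎

### B. Following a Fluid Rate

Put $\beta=12\ln m$, and let $f$ be the probability density proportional to $\exp(-\beta(|\xi|-\frac12)_+)$. If $\xi$ has density $f$, then
$$\mathbb E\xi_+=\frac{1/8+1/(2\beta)+1/\beta^2}{1+2/\beta}=\frac18+O\Big(\frac1{\ln m}\Big),\qquad\mathbb P(|\xi|>\tfrac34)\le m^{-3}. \tag{5}$$

Let $\theta$ be a step function from $[t_0,t_1)$ to $[0,1]$, and let $c>0$. We define a *thermostat of width $c$*. It has an on/off state $X(t)\in\{0,1\}$ and a position
$$\xi(t)=\xi(t_0)+\frac1c\int_{t_0}^t(X-\theta). \tag{6}$$
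Initially $\xi$ has density $f$, and $X=1$ with probability $\theta(t_0)$, independently. There are two kinds of switches, both using fresh randomness.

1. *Spontaneous switches.* When off with $\xi<-\frac12$, it turns on at rate $\beta\theta/c$. When on with $\xi>\frac12$, it turns off at rate $\beta(1-\theta)/c$.
2. *Flips.* When $\theta$ jumps down to $\theta'$, an on state turns off with probability $1-\theta'/\theta$. When $\theta$ jumps up to $\theta'$, an off state turns on with probability $(\theta'-\theta)/(1-\theta)$.

Between jumps this is a zig-zag process [11] with unequal speeds. Random switching was used to make a population of thermostats follow a signal in [12]. What we need in addition is the bound on runs in part (ii) below.

**Lemma 7.** Suppose $\theta$ has total variation at most $V$, where $V\ge1$, and
$$\nu:=\frac1c\min\Big\{\int\theta,\ 4\int\theta(1-\theta)\Big\}\le16m.$$

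(i) At each time, $\xi(t)$ has density $f$ and is independent of $X(t)$, and $\mathbb P(X(t)=1)=\theta(t)$.

(ii) With probability $1-O(m^{-2})$, $X$ has at most $\nu+O(V\ln^2m)$ runs.

*Proof.* (i) Flips clearly preserve the stated law. Between jumps, the densities $g_1,g_0$ of $\xi$ in the on and off states obey
$$c\,\partial_tg_1=-(1-\theta)\partial_\xi g_1+\beta\theta\,\mathbf 1_{\{\xi<-1/2\}}g_0-\beta(1-\theta)\mathbf 1_{\{\xi>1/2\}}g_1,$$
$$c\,\partial_t(g_0+g_1)=\partial_\xi\big(\theta g_0-(1-\theta)g_1\big).$$
Both right sides vanish at $g_1=\theta f$, $g_0=(1-\theta)f$, because $f'=\beta(\mathbf 1_{\{\xi<-1/2\}}-\mathbf 1_{\{\xi>1/2\}})f$.

(ii) *Step 1: runs without flips.* A run that begins and ends spontaneously takes $\xi$ from below $-\frac12$ to above $\frac12$. Between the starts of two successive such runs, $\xi$ both rises and falls by at least 1. On that interval, $\int\theta\ge c$ and $\int(1-\theta)\ge c$.

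If $\theta\le\frac34$ throughout the interval, or $\theta\ge\frac14$ throughout, it follows that $\int\theta(1-\theta)\ge c/4$. Otherwise $\theta$ varies by more than $\frac12$, which can happen on at most $2V$ intervals. So there are at most $\nu+2V+1$ such runs. Every other run, except possibly the first and last, begins or ends with a flip. It remains to count flips.

*Step 2: the position stays bounded.* Let $\zeta$ be the first time that $|\xi|\ge1$, or $\infty$ if there is none. If $|\xi(t_0)|\le\frac34$ and $\zeta\le t_1$, then
$$\int\mathbf 1_{\{|\xi|>3/4\}}|\dot\xi|\,dt\ge\tfrac14 .$$
By (i) and (5), this integral has mean at most $m^{-3}\int2\theta(1-\theta)/c\le2\nu m^{-3}$. Hence $\mathbb P(\zeta\le t_1)\le(1+8\nu)m^{-3}=O(m^{-2})$.

*Step 3: a bound that holds for every past.* Fix times $s<t$ and condition on the history through $s$. We claim that
$$\mathbb P\big(t\le\zeta,\text{ and }X(t-)=1\text{ in a run begun after }s\big)\le(2+4\beta)\,\theta(t-). \tag{7}$$
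We may assume $\theta(t-)<\frac12$. Let $u$ be the least time in $[s,t)$ such that $\theta<\frac12$ on $[u,t)$.

Let $\Pi(v)$ be the product of the ratios $\theta'/\theta$ over the downward jumps in $(v,t)$. A run in progress at $v$ lasts until $t$ with conditional probability at most $\Pi(v)$. The function $\theta(v)\Pi(v)$ changes only at upward jumps. It is therefore at most $\theta(t-)$, and
$$\theta(u)\Pi(u)+\sum_{u<v<t}\big(\theta(v)-\theta(v-)\big)_+\Pi(v)=\theta(t-). \tag{8}$$

The run in (7) can begin in three ways.

- It begins in $(s,u]$. Then $u$ is a downward jump from a value at least $\frac12$, so $X(u)=1$ with probability at most $2\theta(u)$.
- It begins with a flip at $v\in(u,t)$. This has probability at most $2(\theta(v)-\theta(v-))_+$.
- It begins spontaneously at $v\in(u,t)$, which happens at rate at most $\beta\theta(v)/c$. During this run $\xi$ rises at speed at least $1/(2c)$ and stays in $[-1,1]$. So $v\ge t-4c$.

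By (8), the first two cases together contribute at most $2\theta(t-)$. The third contributes at most $4c\cdot(\beta/c)\,\theta(t-)$. This proves (7).

*Step 4: counting flips.* At a downward jump $t$, multiply (7) by the flip probability $1-\theta(t)/\theta(t-)$. The product is at most $2+4\beta$ times the size of the jump. The symmetry $(\xi,X,\theta)\mapsto(-\xi,1-X,1-\theta)$ gives the same bound at upward jumps. These bounds cover every flip in $(s,\zeta]$, except possibly the first switch after $s$. So, given any history through $s$, the expected number of flips in $(s,\zeta]$ is at most
$$\Gamma=1+(2+4\beta)V.$$

By Markov's inequality, $\lceil2\Gamma\rceil$ further flips occur by time $\zeta$ with conditional probability at most $\frac12$. Flips occur only at finitely many fixed times, so we may condition again at the last of these flips and repeat. Thus $i\lceil2\Gamma\rceil$ flips occur by time $\zeta$ with probability at most $2^{-i}$. Take $i=\lceil2\log_2m\rceil$ and combine this with Steps 1 and 2. ∎

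### C. The Plan

Let $m'=m-\lceil K_1k\ln^3m\rceil$, where the absolute constant $K_1$ is chosen below. For large enough $K$, the hypothesis of the theorem gives $m'\ge m/2$. Fix a cell $j$, and put
$$\theta=\theta_j,\qquad c=h_j/m',\qquad c_0=c/\ln m.$$

All loads start level with the fluid, whereas the thermostat needs their leads to be spread out. We create this spread in a first phase. Each load draws $\omega$ with density $f$, and we let $\bar\omega$ be $\omega$ clipped to $[-1,1]$. Let $\tau$ be the first time that $\int_0^\tau\theta(1-\theta)=c$, or $T_j$ if this has not happened by then.

1. On $[0,\tau)$, the load runs a thermostat of width $c_0$ for the rate $\tilde\theta=\theta+\bar\omega\,\theta(1-\theta)$. Its position $\tilde\xi$ has an independent initial value.
2. On $[\tau,T_j)$, it runs a thermostat of width $c$ for the rate $\theta$, starting from $\xi(\tau)=\omega$.
3. From $T_j$ on, it is off.

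Since $\mathbb E\bar\omega=0$, Lemma 7(i) gives $\mathbb P(X(t)=1)=\theta(t)$ for all $t<T_j$.

*Runs.* The rate $\tilde\theta$ lies in $[0,1]$ and has at most twice the variation of $\theta$. It also satisfies $\tilde\theta(1-\tilde\theta)\le4\theta(1-\theta)$. So, given $\omega$, the first phase has $\nu\le16c/c_0=16\ln m$. The second phase has $\nu\le h_j/c=m'$. By Lemmas 6 and 7, $X$ has at most $m'+O(k\ln^3m)$ runs with probability $1-O(m^{-2})$. Choose $K_1$ so that this number is at most $m-1$.

*Lag.* Let $D=\int_0^{T_j}(X-\theta)$. If $\tau<T_j$, then (6) gives
$$D=c\,\xi(T_j)+c(\bar\omega-\omega)+c_0\big(\tilde\xi(\tau)-\tilde\xi(0)\big).$$
Otherwise $D=\lambda c\,\bar\omega+c_0(\tilde\xi(\tau)-\tilde\xi(0))$ for some $\lambda\in[0,1]$. The times $\tau$ and $T_j$ do not depend on the load's draws, so each position in these formulas has the symmetric density $f$. Also $\mathbb E|\bar\omega-\omega|\le1/\beta$. In both cases (5) gives
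$$\mathbb E(-D)_+\le c\Big(\frac18+O\Big(\frac1{\ln m}\Big)\Big). \tag{9}$$

*Return to slots.* We use systematic sampling [13]. Let $W(t)=\int_0^tX$, and draw an independent uniform $U\in[0,1)$. Turn the load on in slot $s$ when
$$\lfloor W(s)+U\rfloor>\lfloor W(s-1)+U\rfloor .$$
This decision uses only $q_1,\dots,q_s$. Given $X$, its probability is $W(s)-W(s-1)$. So the total power drawn in slot $s$ is at most $\int_{s-1}^s\sum_jw_j\theta_j\le q_s$.

Within one run of $X$, the times at which $W+U$ reaches a new integer are exactly one unit apart. They select consecutive slots, so the number of runs does not increase. Since $h_j$ is an integer,
$$\mathbb E_U\big(h_j-\lfloor W(T)+U\rfloor\big)_+=(h_j-W(T))_+\le y_j(T_j)+(-D)_+ .$$

Finally, stop the load once it has received $h_j$ slots or completed $m-1$ runs. The limit on runs cuts off service with probability $O(m^{-2})$, at a cost of at most $h_j$ slots. By (3), (4) and (9), the deficit of the resulting plan is at most
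$$\Delta(\mathbf p)+\frac E{m'}\Big(\frac18+O\Big(\frac1{\ln m}\Big)\Big)+O\Big(\frac E{m^2}\Big).$$
Since $m/m'=1+O(k\ln^3m/m)$, Lemma 3 completes the proof. ∎
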